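# THE SCALAR APPROXIMATION OF NORMALIZED DROPOUT WITHOUT HANSON–WRIGHT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dropout placed before RMSNorm or LayerNorm can act on a network's output nearly as a deterministic rescaling. The main theorem of *Normalization and the Scalar Structure of Dropout* bounds the error of this approximation by means of the Hanson–Wright inequality. We show that this inequality is unnecessary. The squared normalization radius is a sum of independent terms minus a single square, whose mean is already within the permitted error. The estimate needed for the output numerator therefore controls this square as well. The resulting proof uses one scalar exponential inequality and one application of Jensen's inequality under a shifted Gaussian. It quotes no concentration theorem and needs no decoupling, coordinate replacement, or diagonalization. It covers all the original sub-Gaussian masks, with explicit constants and a slightly stronger conclusion.

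## 1 INTRODUCTION

A normalization layer divides every feature by the same radius. Dropout increases the mean square of this radius, which suggests that its effect on the output resembles multiplication by a scalar. Anonymous (2027), referred to below as the source paper, makes this precise in its Theorem 2. We ask how much probability theory that theorem requires.

Two random quantities must be controlled. For the numerator perturbation, an upper bound on its norm up to a constant factor suffices. For the squared radius, one needs a two-sided bound around the exact mean. The source paper treats the squared radius as a general quadratic polynomial in the mask and invokes Hanson–Wright. The substantial part of that inequality is the cancellation among off-diagonal terms.

Normalization does not need this cancellation. RMSNorm has no off-diagonal terms. Under LayerNorm, they all come from the squared average of the perturbation. This square is so small that it and its expectation can be bounded separately.

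**Contributions.** First, we prove the theorem directly from the definition of the sub-Gaussian norm. Appendix B contains the argument, including both concentration estimates that it uses.

Second, the proof gives the constant $C=88$, lowers the failure probability from $6e^{-t}$ to $4e^{-t}$, and replaces $K^2$ by $K$ in the numerator bound.

Finally, Appendix C adds one step to cover arbitrary projectors and noise passed through a linear map. The main theorem does not depend on this extension.

## 2 RELATED WORK

**Dropout before normalization.** The model, the scalar target, and the theorem are due to Anonymous (2027), as is the final algebraic passage from the radius to the output. Appendix B.5 of that paper notes that the LayerNorm radius matrix is diagonal minus rank one, and uses this to compute its norms under replication. We use the same fact to prove concentration. Ellmen et al. (2026) study how dropout shrinks the expected LayerNorm output. For Bernoulli masks and Euclidean normalization, Chen (2026) writes the squared radius as an independent sum and bounds individual scores with Bernstein's inequality.

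**Proofs of Hanson–Wright.** Rudelson & Vershynin (2013) prove the inequality of Hanson & Wright (1971) by decoupling and Gaussian comparison. The simplest proof we know is that of Ziemann (2025). It replaces the coordinates of the off-diagonal part by Gaussians one at a time, diagonalizes the resulting form, and recombines it with a separate estimate for the diagonal. Skórski (2027) obtains sharp constants by a tilted replacement argument. His hypothesis that the variance proxy equals the variance excludes asymmetric Bernoulli masks. We therefore compare our proof with the source paper's argument completed by Ziemann's proof.

**Norms and independent sums.** The norm estimate in Lemma 5 is known, with better constants, from Hsu et al. (2012), who average a linear exponential bound over a Gaussian vector. Shifting that Gaussian and applying Jensen's inequality is the PAC-Bayesian device used by Catoni & Giulini (2017). Zhivotovskiy (2021, Lemma 3) applies the variational method to this same norm estimate. Our version is that device written without relative entropy. The other half of Lemma 5 is a Bernstein-type bound proved by Chernoff's method. We claim neither estimate as new. Our contribution is the reduction of the theorem to these two estimates, with a short common derivation.

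## 3 FROM THE NORMALIZATION RADIUS TO AN INDEPENDENT SUM

**Local setting.** We keep the source paper's notation. Fix $h,u\in\mathbb R^p$ and put $D=\operatorname{diag}(u)$. Dropout replaces $h$ by $h+D\zeta$, where $\zeta=\sqrt\rho\,\xi$ and $\rho>0$. The coordinates of $\xi$ are independent and satisfy

$$
\mathbb E\xi_i=0,\qquad \mathbb E\xi_i^2=1,\qquad
\|\xi_i\|_{\psi_2}:=\inf\{s>0:\mathbb Ee^{\xi_i^2/s^2}\le2\}\le K. \tag{1}
$$

They need not be bounded, symmetric, or identically distributed. Since $K^{-2}\le\mathbb Ee^{\xi_i^2/K^2}-1\le1$, we have $K\ge1$.

**Normalization and outputs.** The projector $P$ is $I_p$ for RMS or Euclidean normalization and $I_p-p^{-1}\mathbf 1_p\mathbf 1_p^\top$ for LayerNorm. Given $A\in\mathbb R^{m\times p}$, $c\in\mathbb R^m$, and $\varepsilon>0$, set

$$
r_\zeta=\sqrt{\|P(h+D\zeta)\|_2^2+\varepsilon},\qquad
\ell_\zeta=c+\frac{AP(h+D\zeta)}{r_\zeta}.
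$$

Write $r_0$ and $\ell_0$ for their values at $\zeta=0$. The reference radius and scalar target are defined by

$$
\bar r^2=\mathbb Er_\zeta^2=r_0^2+\rho\operatorname{Tr}(DPD),\qquad
T=\frac{\bar r}{r_0},\qquad
\ell_T=c+\frac{\ell_0-c}{T}=c+\frac{APh}{\bar r}.
$$

**Separating the centering.** The following identity isolates all interaction between mask coordinates in one term.

**Proposition 1 (Exact split of the squared radius).** *For every mask,*

$$
r_\zeta^2=r_0^2+
\underbrace{\sum_{i=1}^p\big\{2(DPh)_i\zeta_i+u_i^2\zeta_i^2\big\}}_{S:\ \text{independent summands}}
-\underbrace{\|(I_p-P)D\zeta\|_2^2}_{N:\ \text{centering term}}. \tag{2}
$$

For RMSNorm, $N=0$. For LayerNorm, $N=\langle u,\zeta\rangle^2/p$, so $\mathbb EN\le\rho\max_i u_i^2$ in every dimension.

## 4 ERROR BOUNDS FROM ONE SCALAR INEQUALITY

**Radius and numerator tolerances.** With $C=88$ and $t\ge1$, define

$$
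\begin{aligned}
\mathfrak R_t&=C\Big[K\sqrt\rho\,\|DPh\|_2\sqrt t+K^2\rho\big(\|DPD\|_{\rm F}\sqrt t+\|DPD\|_{\rm op}\,t\big)\Big],\\
\mathfrak D_t&=CK\sqrt\rho\,\big(\|APD\|_{\rm F}+\|APD\|_{\rm op}\sqrt t\big),
\qquad \chi_t=\mathfrak R_t/\bar r^2.
\end{aligned}
$$

When $APh\ne0$, also put

$$
\mathcal V=\frac{\rho\|APD\|_{\rm F}^2}{\|APh\|_2^2},\qquad
r_{\rm vis}=\frac{\|APD\|_{\rm F}^2}{\|APD\|_{\rm op}^2},
$$

with $r_{\rm vis}=+\infty$ if $APD=0$.

**Theorem 2 (Finite-dimensional probability bound).** *Assume (1) and let $t\ge1$. The following statements hold together with probability at least $1-4e^{-t}$. First,*

$$
|r_\zeta^2-\bar r^2|\le\mathfrak R_t,\qquad \|APD\zeta\|_2\le\mathfrak D_t. \tag{3}
$$

*If $\chi_t<1$, then*

$$
\left|\frac{r_0}{r_\zeta}-\frac1T\right|
\le\frac{T^{-1}\chi_t}{\sqrt{1-\chi_t}\,(1+\sqrt{1-\chi_t})},\qquad
\left\|\frac{APD\zeta}{r_\zeta}\right\|_2
\le\frac{\mathfrak D_t}{\sqrt{1-\chi_t}\,\bar r}. \tag{4}
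$$

*If $\chi_t<1$ and $APh\neq0$, then*

$$
\frac{\|\ell_\zeta-\ell_T\|_2}{\|(\ell_0-c)/T\|_2}
\le\frac{\chi_t}{\sqrt{1-\chi_t}\,(1+\sqrt{1-\chi_t})}
+\frac{CK}{\sqrt{1-\chi_t}}\sqrt{\mathcal V}\left(1+\sqrt{\frac t{r_{\rm vis}}}\right). \tag{5}
$$

Theorem 2 of the source paper has an unspecified absolute constant $C$, probability $1-6e^{-t}$, and $K^2$ in place of $K$ in $\mathfrak D_t$ and (5). Since $K\ge1$, it follows from the statement above.

**Why two estimates suffice.** The term $S$ in (2) is an independent sum, so Chernoff's method applies. Both $N$ and $\|APD\zeta\|_2^2$ are squared norms of linear images of the mask, and one upper-tail estimate handles them both. No lower-tail estimate for $N$ is required, because $|N-\mathbb EN|\le\max\{N,\mathbb EN\}$.

**Comparison with the earlier route.** The table lists the work in each proof, including the work inside cited results.

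| Task | Source proof completed by Ziemann (2025) | Present proof |
|---|---|---|
| One-variable estimates | Laplace bound for $\xi_i$, moment expansion for $\xi_i^2$, and chi-square Laplace transform | One second-order Taylor bound |
| Linear and diagonal terms | Two separate estimates | One independent sum |
| Off-diagonal terms | Inductive Gaussian replacement, spectral theorem, rotation invariance, and recombination with the diagonal | Reuse of the numerator estimate |
| Numerator | Second application of Hanson–Wright | Gaussian shift and Jensen's inequality |
| Passage to the output | Algebra | The same algebra |

**Noise passed through a linear map.** Proposition 11 of the source paper extends the probability bound to perturbations $M\zeta$. The radius matrix can then be any positive semidefinite matrix, so the split (2) is unavailable. The same tools still suffice after an average over orderings of the coordinates.

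**Proposition 3 (Linear images and arbitrary projectors).** *Let $P$ be any orthogonal projector, let $M\in\mathbb R^{p\times d}$ be deterministic, and let $\xi\in\mathbb R^d$ satisfy (1). Theorem 2 holds for $h+M\zeta$, with $DPh$, $DPD$, and $APD$ replaced throughout by $M^\top Ph$, $M^\top PM$, and $APM$.*

## 5 CONCLUSION

LayerNorm removes only one direction from the representation, and RMSNorm removes none. The noise in the removed direction fits within the theorem's error tolerance. The scalar approximation therefore follows from a bound for an independent sum and an upper bound for a norm, both of which come from one scalar inequality.

## REFERENCES

Anonymous. Normalization and the scalar structure of dropout. Submission to ICLR, 2027.

Olivier Catoni and Ilaria Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.

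Xuanzhou Chen. Understanding transformer encoder-decoder representations through Bernoulli dropout. arXiv:2601.17602, 2026.

Isaac Ellmen, David Errington, Matthew I. J. Raybould, and Charlotte M. Deane. Correcting the dropout-LayerNorm expectation gap improves protein structure models. arXiv:2609.32062, 2026.

D. L. Hanson and F. T. Wright. A bound on tail probabilities for quadratic forms in independent random variables. *Annals of Mathematical Statistics*, 42:1079–1083, 1971.

Daniel Hsu, Sham M. Kakade, and Tong Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17(52):1–6, 2012.

Peter Oswald and Weiqi Zhou. Random reordering in SOR-type methods. arXiv:1510.04727, 2015.

Mark Rudelson and Roman Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 18(82):1–9, 2013.

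Maciej Skórski. A sharp Hanson–Wright inequality by diagonal tilting. arXiv:2612.51047, 2027.

Nikita Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. arXiv:2108.08198, 2021.

Ingvar Ziemann. An elementary proof of the Hanson–Wright inequality. arXiv:2509.00881, 2025.

## A NOTATION GUIDE AND PROOF ROADMAP

The proofs use the rescaled mask $X=\xi/K$. Its coordinates are independent. Assumption (1), with monotone convergence as $s\downarrow K$, gives

$$
\mathbb EX_i=0,\qquad \mathbb Ee^{X_i^2}\le2,\qquad \mathbb EX_i^2\le1. \tag{6}
$$

Markov's inequality is always used in the following form: if $\mathbb Ee^Z\le1$, then $Z\le t$ with probability at least $1-e^{-t}$.

| Result | Key proof idea | Uses |
|---|---|---|
| Lemma 4 | Taylor's formula at order two | (6) |
| Lemma 5 | Chernoff's method and a Gaussian shift | Lemma 4 and independence |
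| Theorem 2 | Bound $S$ as a sum, and $N$ and the numerator as norms | Proposition 1 and Lemma 5 |
| Proposition 3 | Average over coordinate orderings | Lemmas 4 and 5 |

## B COMPLETE PROOFS

### B.1 CONCENTRATION TOOLS

**Lemma 4 (One scalar inequality).** *Let $Y$ be a coordinate of $X$. For $a\in\mathbb R$ and $|b|\le1/4$, the variable $Z=aY+bY^2$ satisfies*

$$
\mathbb Ee^{Z-\mathbb EZ}\le e^{2a^2+4b^2}.
$$

*Proof.* Since $|aY|\le a^2+Y^2/4$, we have $|Z|\le a^2+Y^2/2$. By Cauchy–Schwarz,

$$
\frac{Z^2}2\le(a^2+4b^2)\left(\frac{Y^2}2+\frac{Y^4}8\right)\le(a^2+4b^2)\big(e^{Y^2/2}-1\big).
$$

Taylor's formula therefore gives

$$
e^Z\le1+Z+\frac{Z^2}2e^{|Z|}\le1+Z+(a^2+4b^2)\,e^{a^2}\big(e^{Y^2}-1\big).
$$

By (6), $\mathbb E(e^{Y^2}-1)\le1$ and $1+\mathbb EZ\ge3/4>0$. Hence

$$
\mathbb Ee^Z\le e^{a^2}\big(1+\mathbb EZ+a^2+4b^2\big)\le e^{\mathbb EZ+2a^2+4b^2}. \qquad\square
$$

**Lemma 5 (Independent sums and norms).** *Let $t>0$. For deterministic vectors $a,b$, the sum $S=\sum_i(a_iX_i+b_iX_i^2)$ satisfies*

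$$
|S-\mathbb ES|\le(3\|a\|_2+4\|b\|_2)\sqrt t+4\|b\|_\infty t \tag{7}
$$

*with probability at least $1-2e^{-t}$. For a deterministic matrix $G$,*

$$
\|GX\|_2^2\le8\|G\|_{\rm F}^2+32\,t\,\|G\|_{\rm op}^2 \tag{8}
$$

*with probability at least $1-e^{-t}$.*

*Proof.* For (7), put $\sigma^2=2\|a\|_2^2+4\|b\|_2^2$. We may assume $\sigma>0$ and define $\lambda$ by $1/\lambda=\sigma/\sqrt t+4\|b\|_\infty$. Then $|\lambda b_i|\le1/4$, so Lemma 4 and independence give $\mathbb Ee^{\pm\lambda(S-\mathbb ES)}\le e^{\lambda^2\sigma^2}$. By Markov's inequality for each sign, with probability at least $1-2e^{-t}$,

$$
|S-\mathbb ES|\le\lambda\sigma^2+t/\lambda\le2\sigma\sqrt t+4\|b\|_\infty t.
$$

This implies (7).

For (8), the case $G=0$ is trivial, and by homogeneity we may assume $\|G\|_{\rm op}^2=1/8$. Put $y=GX$. For each fixed vector $g$, independence and Lemma 4 with $b=0$ give

$$
\mathbb E_X\exp\big(\langle g,y\rangle-2\|G^\top g\|_2^2\big)\le1. \tag{9}
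$$

Now let $g$ be a standard Gaussian vector independent of $X$. Completing the square in its density and then applying Jensen's inequality, we obtain

$$
\begin{aligned}
\mathbb E_g\exp\big(\langle g,y\rangle-2\|G^\top g\|_2^2\big)
&=e^{\|y\|_2^2/2}\;\mathbb E_g\exp\big(-2\|G^\top(g+y)\|_2^2\big)\\
&\ge\exp\big(\tfrac12\|y\|_2^2-2\|G^\top y\|_2^2-2\|G\|_{\rm F}^2\big)\\
&\ge\exp\big(\tfrac14\|y\|_2^2-2\|G\|_{\rm F}^2\big).
\end{aligned}
$$

By (9) and Tonelli's theorem, the last expression has expectation at most one. Markov's inequality gives $\|y\|_2^2\le8\|G\|_{\rm F}^2+4t$ with probability at least $1-e^{-t}$, which is (8). $\square$

### B.2 PROOFS FOR THE RADIUS SPLIT AND THE MAIN THEOREM

*Proof of Proposition 1.* Since $P=P^\top=P^2$, we have $r_\zeta^2=r_0^2+2\langle DPh,\zeta\rangle+\|PD\zeta\|_2^2$. By Pythagoras, the last term equals $\|D\zeta\|_2^2-N$. $\square$

*Proof of Theorem 2.* For LayerNorm with $p=1$, we have $P=0$ and every error vanishes. In all other cases,

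$$
\tfrac12\le P_{ii}\le1,\qquad \sum_i(1-P_{ii})\le1. \tag{10}
$$

Put $W=K\sqrt\rho\,D$, so that $D\zeta=WX$, and let $b_i=W_{ii}^2$. Apply (7) with this $b$ and $a=2WPh$, which gives the sum $S$ in (2). Apply (8) once with $G=APW$ and once with $G=(I_p-P)W$. We work on the event where all three bounds hold. Its probability is at least $1-4e^{-t}$.

*Numerator.* Taking square roots in (8) with $G=APW$ gives

$$
\|APD\zeta\|_2\le3\|APW\|_{\rm F}+6\|APW\|_{\rm op}\sqrt t\le\mathfrak D_t.
$$

*Radius.* For $G=(I_p-P)W$, we have $N=\|GX\|_2^2$. By (10),

$$
\|G\|_{\rm op}^2\le\|G\|_{\rm F}^2=\sum_i(1-P_{ii})\,b_i\le\|b\|_\infty.
$$

Thus $\mathbb EN\le\|b\|_\infty$ by (6), and $N\le40\|b\|_\infty t$ by (8) and $t\ge1$. Both are nonnegative, so $|N-\mathbb EN|\le40\|b\|_\infty t$. Subtracting the mean in (2) and using (7) gives

$$
|r_\zeta^2-\bar r^2|\le|S-\mathbb ES|+|N-\mathbb EN|
\le(6\|WPh\|_2+4\|b\|_2)\sqrt t+44\|b\|_\infty t.
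$$

The diagonal entries of $WPW$ are $P_{ii}b_i\ge b_i/2$. Hence $\|b\|_2\le2\|WPW\|_{\rm F}$ and $\|b\|_\infty\le2\|WPW\|_{\rm op}$, and

$$
|r_\zeta^2-\bar r^2|\le6\|WPh\|_2\sqrt t+8\|WPW\|_{\rm F}\sqrt t+88\|WPW\|_{\rm op}\,t\le\mathfrak R_t.
$$

This proves (3).

*Output.* Suppose $\chi_t<1$ and put $s=r_\zeta/\bar r$. By (3), $|s^2-1|\le\chi_t$. Therefore $s\ge\sqrt{1-\chi_t}$ and

$$
\left|\frac1s-1\right|=\frac{|1-s^2|}{s(1+s)}\le\frac{\chi_t}{\sqrt{1-\chi_t}\,(1+\sqrt{1-\chi_t})}. \tag{11}
$$

Both bounds in (4) follow, since $r_0/r_\zeta=1/(Ts)$ and $r_\zeta=s\bar r$. Finally,

$$
\bar r\,(\ell_\zeta-\ell_T)=\left(\frac1s-1\right)APh+\frac{APD\zeta}{s},\qquad
\bar r\,\frac{\ell_0-c}{T}=APh.
$$

If $APh\ne0$, the left side of (5) is therefore at most $|1/s-1|+\mathfrak D_t/(s\|APh\|_2)$. By definition, $\mathfrak D_t/\|APh\|_2=CK\sqrt{\mathcal V}\,(1+\sqrt{t/r_{\rm vis}})$. Together with (11) and $s\ge\sqrt{1-\chi_t}$, this proves (5). $\square$

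## C LINEAR IMAGES AND ARBITRARY PROJECTORS

This extension starts from the standard martingale decomposition of a quadratic form, as does Ziemann (2025). We then average over orderings, which plays the role of the random partition in Rudelson & Vershynin (2013). Oswald & Zhou (2015) used such an average to control triangular parts of matrices in iterative linear solvers.

*Proof of Proposition 3.* Put $W=K\sqrt\rho\,M$, $a=2W^\top Ph$, and $B=W^\top PW$. Given an ordering $\pi$ of the $d$ coordinates, let $m_i$ be the sum of $B_{ij}X_j$ over the indices $j$ that precede $i$. For every $\pi$,

$$
F:=r_\zeta^2-\bar r^2=\sum_i\big\{(a_i+2m_i)X_i+B_{ii}(X_i^2-\mathbb EX_i^2)\big\}.
$$

Set $V_\pi=\sum_i(4a_i^2+16m_i^2+4B_{ii}^2)$, and suppose $4|\lambda|\,\|B\|_{\rm op}\le1$. Integrate the coordinates from last to first, applying Lemma 4 conditionally at each step. Since $2(a_i+2m_i)^2\le4a_i^2+16m_i^2$, this gives $\mathbb Ee^{\lambda F-\lambda^2V_\pi}\le1$. Let $V$ be the average of $V_\pi$ over all orderings. As $F$ does not depend on $\pi$, Jensen's inequality gives

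$$
\mathbb Ee^{\lambda F-\lambda^2V}\le1. \tag{12}
$$

Let $B_0$ be $B$ with its diagonal set to zero, and let $\Delta$ be the diagonal matrix of the column norms of $B_0$. For distinct $i,j,k$ in a uniform ordering, $j$ precedes $i$ with probability $1/2$, and both $j$ and $k$ precede $i$ with probability $1/3$. Hence

$$
\mathbb E_\pi\sum_i m_i^2=\tfrac13\|B_0X\|_2^2+\tfrac16\|\Delta X\|_2^2=\|HX\|_2^2,
\qquad H=\begin{pmatrix}B_0/\sqrt3\\ \Delta/\sqrt6\end{pmatrix}.
$$

Here $\|H\|_{\rm F}^2=\tfrac12\|B_0\|_{\rm F}^2$ and $\|H\|_{\rm op}^2\le\tfrac12\|B_0\|_{\rm op}^2\le2\|B\|_{\rm op}^2$. By (8), with probability at least $1-e^{-t}$,

$$
V\le\sigma^2:=4\|a\|_2^2+64\|B\|_{\rm F}^2+1024\,t\,\|B\|_{\rm op}^2.
$$

If $\sigma=0$, then $F=0$. Otherwise, $\lambda=\pm\sqrt t/\sigma$ is admissible in (12). Markov's inequality for both signs and a union bound show that, with probability at least $1-3e^{-t}$,

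$$
|F|\le2\sigma\sqrt t\le8\|W^\top Ph\|_2\sqrt t+16\|B\|_{\rm F}\sqrt t+64\|B\|_{\rm op}\,t\le\mathfrak R_t.
$$

Applying (8) with $G=APW$ gives the numerator bound, at an additional failure probability of at most $e^{-t}$. The output step of Appendix B.2 uses only these two bounds and applies unchanged. $\square$
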